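# The Limits of Dependence Graphs for Identification in Recursive SEM

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive linear structural equation model (SEM) is identified if its variables have auxiliary sets, in the half-trek sense, whose dependence graph is acyclic. We ask what a dependence graph with cycles can still guarantee. Our measure is the *defect*, the dimension of the set of parameterizations that share a generic covariance matrix.

Suppose the variables are grouped into blocks, each solvable once the others are known. We prove that the largest defect compatible with a given graph of dependences between blocks is exactly the linear network coding capacity of that graph over the rationals. We also reduce Hilbert's tenth problem over the rationals, recently shown undecidable, to computing this optimal bound.

Without grouping, and with only the arcs on cycles prescribed, the largest defect lies between the number of arc-disjoint cycles and the size of a minimum feedback arc set. This determines it for planar graphs. In general it is NP-hard to compute, and it can exceed the number of arc-disjoint cycles by a nearly logarithmic factor.

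## 1 Introduction

A linear SEM expresses each observed variable as a linear function of its direct causes plus an error term. The coefficients are recovered from assumptions that certain errors are uncorrelated. Graphical methods usually treat one equation at a time: once the coefficients of an equation are known, its error can serve as an instrument for another equation.

This reasoning can be circular. Consider the model

$$X=e_0,\qquad Y_1=aX+e_1,\qquad Y_2=bX+e_2,\qquad Cov(e_1,e_2)=0,$$

where $e_0$ may be correlated with both other errors. Knowing $a$ would give an instrument for $b$, and knowing $b$ would give one for $a$. The data determine only a curve in the $(a,b)$-plane.

Brito and Pearl [2] recorded such prerequisites in a *dependence graph* and proposed its acyclicity as a condition for identification. They conjectured that isolated cycles leave only finitely many solutions, and they left open the analysis of cycles with common variables. We determine how much can be concluded from such a graph.

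### 1.1 Related Work

Foygel, Draisma and Drton [6] strengthened the method of [2] to the half-trek criterion, which is the version we use. They showed that a model has infinitely many solutions if every choice of auxiliary sets makes two variables use each other. They also found small examples that neither of their tests classifies. Later criteria identify more models [9, 17]. Identification of a given model is decidable in polynomial space [3].

Cyclic systems are best understood for tree-shaped models [16, 8], for which van der Zander [15] has a complete graphical criterion. There a single cycle of missing bidirected edges can leave infinitely many solutions. The failure of the conjecture in [2] is therefore implicit in that work, and we do not claim it as new. In a tree-shaped model, each connected system of equations loses at most one dimension. We know of no earlier determination of the possible loss for general patterns of dependence.

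Our capacity is the arc version of the linear guessing number from network coding [12, 7]. Three constructions from that field are adapted below: strong powers of cycles [7], the encoding of polynomial equations by networks [4], and the simulation of repeated demands by extra sources [5]. Our contribution is the correspondence with identification, and above all the realization of codes by causal diagrams. A code needs exact coefficients, whereas the parameters of a diagram are generic.

### 1.2 Overview of Results

We first show that every first-order ambiguity in a model is a message circulating in its dependence graph. This bounds the defect by a coding capacity (Lemma 3).

For the converse we construct models of depth one whose ambiguities form the kernel of a prescribed matrix (Theorem 1). They show that the bound is attained for every graph of dependences between solvable blocks (Theorem 2). By the recent negative solution of Hilbert's tenth problem over $\mathbb Q$ [11, 1], this optimal bound is not computable (Theorem 3).

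For dependences between single variables we prove upper and lower bounds that coincide on planar graphs (Theorem 4). We then show that the loss per disjoint cycle is unbounded (Theorem 5), and that the worst case is NP-hard to compute (Theorem 6).

## 2 Background

### 2.1 Models and Their Defect

A recursive model $M$ has one equation $v=\sum_{p\in pa(v)}c_{vp}\,p+e_v$ for each variable $v$. Its causal diagram has the directed edges $p\to v$, which form no cycle. It also has a bidirected edge $u\leftrightarrow v$ whenever $\psi_{uv}=Cov(e_u,e_v)$ may be nonzero, and then $u,v$ are *siblings*. A *source* is a variable without parents. A model has *depth one* if every parent is a source.

The parameter set $\Theta$ consists of the coefficients and the free entries of the positive definite matrix $\Psi=[\psi_{uv}]$. A parameterization $\pi$ determines the covariance matrix $\Sigma_M(\pi)$ polynomially.

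**Definition 1 (Defect)** *The defect $\operatorname{def}(M)$ is $|\Theta|$ minus the generic rank of the Jacobian of $\Sigma_M$.*

Near almost every $\pi$, the parameterizations with covariance $\Sigma_M(\pi)$ form a manifold of dimension $\operatorname{def}(M)$. By standard facts on polynomial maps, the defect is zero exactly when $M$ is *$k$-identified* for some $k$, meaning that for almost every $\pi$ there are at most $k$ such parameterizations.

Changing the coefficients while keeping the distribution fixed replaces each $e_v$ by $e_v+f_v$, where $f_v$ is a linear combination of the parents of $v$. We call $f=(f_v)$ a *perturbation*. It gives a parameterization of $M$ exactly when

$$Cov(e_u+f_u,\;e_v+f_v)=0\quad\text{for all distinct non-siblings }u,v. \tag{1}$$

Positive definiteness is automatic, since the new errors are an invertible linear transform of the variables. Taking linear parts in (1) gives the kernel of the Jacobian, as in [6].

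**Lemma 1** *The defect is the generic dimension of the space of perturbations that satisfy*

$$E(u,v):\qquad Cov(e_u,f_v)+Cov(e_v,f_u)=0$$

*for all distinct non-siblings $u,v$.*

The coefficients $Cov(e_u,p)$ of these equations lie in $\mathbb Z[\Theta]$.

### 2.2 Auxiliary Sets and Dependence Graphs

A *half-trek* from $z$ to $p$ is given by a directed path, possibly without edges, that ends at $p$ and starts at $z$ or at a sibling of $z$. If there is none, then $Cov(e_z,p)=0$.

**Definition 2 (Auxiliary Set [6])** *An auxiliary set $\mathcal A_v$ consists of $|pa(v)|$ variables, other than $v$ and its siblings, that have half-treks to the parents of $v$ with pairwise vertex-disjoint directed paths.*

Given an auxiliary set for every variable, the *dependence graph* has an arc $z\Rightarrow v$ if $z\in\mathcal A_v$ and there is a half-trek from $v$ to a parent of $z$. Isolated nodes are ignored throughout. Our upper bounds hold for every choice of auxiliary sets, and our constructions specify a choice.

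Let $\Phi_v$ be the system of equations $E(z,v)$, $z\in\mathcal A_v$. The term $Cov(e_v,f_z)$ vanishes unless $z\Rightarrow v$. The next lemma shows that these terms determine $f_v$. It is a version of the invertibility argument of [6] that holds in every characteristic (see Appendix A).

**Lemma 2** *The polynomial $\det[Cov(e_z,p)]_{z\in\mathcal A_v,\,p\in pa(v)}$ is nonzero modulo every prime.*

**Remark.** The half-trek criterion contains the criterion of [2] as restated in [6, Theorems 4 and 5]. That restatement includes a half-trek hypothesis, which cannot be omitted. Take $X\to Y\to W\to Z$ with $X\leftrightarrow Y$ and $X\leftrightarrow W$. In the wording of [2], the sets $\{X,Z\}$, $\{X,Y\}$, $\{W\}$ are auxiliary for $Y,W,Z$ and permit the order $X,Z,Y,W$. Yet $X,Y,W$ carry four edges and three correlations, and $Z$ is only a noisy copy of $W$.

### 2.3 Linear Capacity

Let $H$ be a directed multigraph without loops, and let $K$ be a field. A *code* on $H$ is a matrix $N$ over $K$, indexed by arcs, with $N_{\alpha\beta}=0$ unless $\beta$ enters the tail of $\alpha$.

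**Definition 3 (Capacity)** *The capacity $c_K(H)$ is the maximum of $\dim\ker(I-N)$ over all codes $N$.*

Equivalently, label the arcs by vectors so that each label leaving a node lies in the span of the labels entering it. Then $c_K(H)$ is the largest rank of such a labeling. Indeed, the condition says that the matrix $X$ whose rows are the labels satisfies $X=NX$ for some code $N$.

Cycles are always directed. Let $\nu(H)$ be the largest number of arc-disjoint cycles, and let $\nu^*(H)$ be its fractional relaxation. Let $\tau(H)$ be the least number of arcs meeting every cycle. The labels on a set of arcs meeting every cycle span all other labels, so $c_K(H)\le\tau(H)$.

The *core* $H^\circ$ consists of the arcs that lie on cycles. It has the same $\nu$, $\nu^*$ and $\tau$ as $H$.

## 3 Analysis of the Defect

### 3.1 Blocks and the Upper Bound

A natural way to improve the method of auxiliary sets is to solve several systems together.

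**Definition 4 (Block Graph)** *A set $B$ of variables is solvable if the systems $\Phi_v$, $v\in B$, generically have only the zero solution when $f_u=0$ for all $u\notin B$. Given a partition into solvable blocks, the block graph is the multigraph obtained from the dependence graph by merging each block into one node and deleting the arcs inside blocks.*

A block is *acyclic* if it contains no cycle of the dependence graph. Its systems are then block triangular, so it is solvable by Lemma 2.

**Lemma 3** *Let $M$ have auxiliary sets with dependence graph $D$.*

*(i) For every block graph $H$, $\operatorname{def}(M)\le c_{\mathbb Q}(H)$.*

*(ii) If $K$ is $\mathbb Q$ or the algebraic closure of a finite field, then $\operatorname{def}(M)\le c_K(D^\circ)$.*

**Proof.** (i) Work over the field $\mathbb Q(\Theta)$, and let $f$ solve the equations of Lemma 1. For an arc $\alpha=(z\Rightarrow v)$ between blocks, put $x_\alpha=Cov(e_v,f_z)$.

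By solvability, the restriction of $f$ to a block is a fixed linear function of the values $x_\beta$ entering that block. The same then holds for each value leaving it. Thus $f\mapsto x$ is injective, and $x=Nx$ for a code $N$ over $\mathbb Q(\Theta)$. Substitute rational numbers for $\Theta$, avoiding the zeros of the denominators. The rank of $I-N$ cannot increase, which proves (i).

(ii) Take single variables as blocks. Reducing the equations of Lemma 1 modulo a prime cannot increase their rank, and Lemma 2 still applies. So the same argument, with values substituted from the infinite field $K$, gives a code $N$ on $D$ with $\dim\ker(I-N)\ge\operatorname{def}(M)$.

List the strong components of $D$ in topological order. For each, list its internal arcs and then the arcs leaving it. This makes $I-N$ block triangular, and each arc outside the core gives a diagonal block equal to $1$. The nullity is at most the sum of the nullities of the diagonal blocks, which is at most $c_K(D^\circ)$. □

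### 3.2 Models with a Prescribed Kernel

Lemma 3 ignores the equations that were not selected, and it allows arbitrary codes. To show that nothing is lost, we need diagrams in which the unselected equations are vacuous and the generic parameters cancel.

Let $F$ be a digraph without loops or parallel arcs. Let $A_F$ have entry $1$ in position $(g,h)$ if $(h,g)$ is an arc, and $0$ otherwise.

The model $M(F)$ has two variables $Z,U$, variables $X_h,Y_h$ for each node $h$, and a variable $W_\alpha$ for each arc $\alpha$. Its directed edges are

$$X_h\to Y_g\ \text{ if }h=g\text{ or }(h,g)\text{ is an arc},\qquad U\to W_\alpha\ \text{ for every }\alpha.$$

Its bidirected edges are:

- (a) one parallel to each directed edge;
- (b) $Z\leftrightarrow X_h$ and $U\leftrightarrow Y_h$, with parameters $\gamma_h$ and $\mu_h$;
- (c) $X_h\leftrightarrow W_\alpha$ when $h$ is the tail of $\alpha$, with parameter $\kappa_\alpha$;
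- (d) one between any two of the variables $Y_g$ and $W_\alpha$, except between $Y_g$ and $W_\alpha$ when $g$ is an end of $\alpha$.

We choose

$$\mathcal A_{Y_g}=\{Z\}\cup\{W_\alpha:\alpha\text{ enters }g\},\qquad \mathcal A_{W_{(h,g)}}=\{Y_h\}.$$

The required half-treks are the edges $Z\leftrightarrow X_g$, $W_{(h,g)}\leftrightarrow X_h$ and $Y_h\leftrightarrow U$. The dependence graph consists of the paths $Y_h\Rightarrow W_{(h,g)}\Rightarrow Y_g$. It is $F$ with every arc subdivided once.

**Theorem 1** *Whenever all $\gamma_h,\mu_h,\kappa_\alpha$ are nonzero, the coefficient vectors of $M(F)$ compatible with its covariance matrix form an affine space of dimension*

$$\operatorname{def}(M(F))=\dim\ker(I+A_F).$$

*For a set $S$ of nodes, the block $B(S)=\{Y_h:h\in S\}\cup\{W_{(h,g)}:h\in S\}$ is solvable if and only if the principal submatrix of $I+A_F$ on $S$ is nonsingular.*

**Proof.** Write $f_{Y_g}=\sum_h a_{gh}X_h$ and $f_{W_\alpha}=b_\alpha U$. The only correlations between distinct sources are those between $Z$ and the $X_h$. By (a), the only nontrivial equations (1) that involve a source are therefore

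$$\sum_h\gamma_h a_{gh}=0\qquad\text{for each node }g. \tag{2}$$

By (d), every other equation concerns $W_\alpha$ and $Y_g$, where $g$ is an end of $\alpha$. Its quadratic term vanishes, because $U$ is uncorrelated with every $X_h$. If $h$ is the tail of $\alpha$, the equation is

$$\kappa_\alpha a_{gh}+\mu_g b_\alpha=0. \tag{3}$$

So (1) is linear, and it coincides with the system of Lemma 1.

Put $s_h=\gamma_h a_{hh}/\mu_h$. The equations (3), taken at both ends of every arc, say precisely that

$$b_\alpha=-\kappa_\alpha s_h/\gamma_h,\qquad a_{gh}=\mu_g s_h/\gamma_h.$$

After division by $\mu_g$, equation (2) becomes

$$s_g+\sum_{(h,g)\in F}s_h=0. \tag{4}$$

This proves the first claim.

For the block $B(S)$, an arc $\alpha=(h,g)$ entering $S$ from outside has $b_\alpha=0$, and hence $a_{gh}=0$. The same computation gives (4) with $g$ and $h$ restricted to $S$. □

For example, let $F$ be a cycle. If its length is even, $M(F)$ has defect one. If its length is odd, $M(F)$ is identified.

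### 3.3 The Exact Bound for Block Graphs

Equation (4) can simulate any integer coefficient. A path of length two from $h$ to $g$, through a new node, contributes $-s_h$ to the equation at $g$. A path of length three, through two new nodes, contributes $+s_h$. This gives our main result.

**Theorem 2** *Let $H$ be any directed multigraph without loops. Among all recursive models with auxiliary sets and a partition into solvable blocks whose block graph is $H$, the largest defect is exactly $c_{\mathbb Q}(H)$.*

*More precisely, for each rational code $N$ on $H$, one such model has depth one and defect $\dim\ker(I-N)$. If $N$ has integer entries, its blocks can be taken acyclic.*

**Proof.** By Lemma 3, only the second statement needs proof. Choose an integer $k\ge1$ such that $kN$ has integer entries. Build a digraph $F(N)$, with one part for each node of $H$, as follows.

1. For each arc $\alpha$ of $H$, create an arc $(\alpha^-,\alpha^+)$. Put $\alpha^-$ in the part of the tail of $\alpha$, and $\alpha^+$ in the part of its head.
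2. Add $|kN_{\alpha\beta}|$ paths from $\beta^+$ to $\alpha^-$. They have length three if $N_{\alpha\beta}>0$, and length two if $N_{\alpha\beta}<0$.
3. Add $k-1$ closed paths of length three at each $\alpha^-$.

All inner nodes of these paths are new and lie in the same part as the ends.

In (4), all values are determined by the numbers $x_\alpha=s_{\alpha^-}$. In particular $s_{\alpha^+}=-x_\alpha$. The remaining equations are those at the nodes $\alpha^-$:

$$kx_\alpha-\sum_\beta kN_{\alpha\beta}\,x_\beta=0.$$

By Theorem 1, $M(F(N))$ has defect $\dim\ker(I-N)$.

Restricted to one part $S$, the equations give $s_{\beta^+}=0$ and then $ks_{\alpha^-}=0$, so all values vanish. Hence $B(S)$ is solvable. It is acyclic when $k=1$. The sources form isolated blocks. The only dependence arcs between blocks come from step 1, one for each arc of $H$. □

So no valid upper bound that reads only the block graph improves on Lemma 3(i), for any $H$. To see how hard this bound is to evaluate, we use the following form of the constructions in [4, 5]. Appendix A proves it, including the control of coefficients that we need.

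An *elementary system* consists of equations $x_i+x_j=x_k$ and $x_ix_j=x_k$ in unknowns $x_1,\dots,x_n$ and the constant $x_0=1$.

**Lemma 4** *From an elementary system one can construct in polynomial time a digraph $H$ and an integer $d$ such that, for every field $K$, the system is solvable over $K$ if and only if $c_K(H)\ge d$. An integer solution gives an integer code $N$ with $\dim\ker(I-N)\ge d$. If that solution has values in $\{0,1\}$, then $N$ has entries in $\{0,\pm1\}$.*

**Theorem 3** *From an integer polynomial $p$ one can compute $H$ and $d$ such that the following are equivalent:*

*(i) $p$ has a rational zero;*

*(ii) some model with solvable blocks and block graph $H$ has defect at least $d$;*

*(iii) some model of depth one, with acyclic blocks and block graph $H$, has defect at least $d$.*

**Proof.** Put $w=1+w_1^2+\dots+w_4^2$ and

$$\tilde p=w^{\deg p}\,p(u_1/w,\dots,u_n/w).$$

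This is an integer polynomial in the $u_i$ and $w_j$. A rational zero of $p$ gives an integer zero of $\tilde p$, by the four-square theorem. A rational zero of $\tilde p$ gives one of $p$, since $w\ne0$.

Write $\tilde p=0$ as an elementary system, by naming the intermediate values of its evaluation and expressing $x=0$ as $x+x=x$. Apply Lemma 4. Then (i) gives an integer code, and Theorem 2 gives (iii). Clearly (iii) implies (ii). Finally, (ii) gives $c_{\mathbb Q}(H)\ge d$ by Lemma 3, and hence (i). □

The recent preprints [11, 1] prove that no algorithm decides whether an integer polynomial has a rational zero. It follows that (ii) and (iii) are undecidable. In particular, every computable upper bound on the defect in terms of the block graph fails to be sharp for some graph. This is our only use of [11, 1].

### 3.4 Dependences Between Single Variables

We now return to the dependence graph itself. For a digraph $D$ without loops or parallel arcs, let $\delta(D)$ be the largest defect of a model that has auxiliary sets whose dependence graph has core $D^\circ$.

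The examples after Theorem 1 give a free parameter on a dependence cycle whose length is divisible by four. Appendix A gives a different construction that handles every length, and any number of arc-disjoint cycles at once.

**Theorem 4** *For every $D$,*

$$\nu(D)\le\delta(D)\le c_{\mathbb Q}(D^\circ)\le\tau(D).$$

*If $D$ is planar, all four numbers are equal.*

Consequently, the only core that guarantees $k$-identification is the empty one. No restriction on the number, lengths or overlaps of the cycles can replace acyclicity.

The procedure suggested in [2] sets aside equations to break the cycles, and carries one unknown parameter for each. It needs $\tau(D)$ such parameters. For every planar core, there is a model in which that many dimensions remain free.

One might expect each disjoint cycle to cost at most one dimension. Overlapping cycles can cost much more.

**Theorem 5** *For infinitely many $t$ there is a model of depth one whose dependence graph has $\nu=\nu^*=t$ and whose defect is at least*

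$$\frac{t\ln t}{2\ln\ln t}.$$

*Conversely, for large $t$, a dependence graph with $\nu^*\le t$ implies defect $O(t\log t\log\log t)$.*

Thus the worst defect under the constraint $\nu^*\le t$ is $t(\log t)^{1+o(1)}$. Our last result shows that $\delta$ is hard to compute, and that Theorem 2 fails if all blocks must be single variables.

**Theorem 6** *Deciding whether $\delta(D)\ge d$ is NP-hard. There is a digraph $D$ with $\delta(D)<c_{\mathbb Q}(D)$.*

Both theorems are proved in Appendix A.

## 4 Discussion

An acyclic dependence graph gives identification because no ambiguity can circulate in it. Theorem 2 shows that this explanation is complete at the level of blocks: every rational linear code describes the ambiguity of an actual model, for almost all values of its parameters. A stronger conclusion must use more of the causal diagram than the pattern of dependences.

Theorem 3 concerns classes of models. The defect of a given model is the nullity of an explicit polynomial matrix, and so it is computable. Given [11, 1], the size of the smallest model attaining $c_{\mathbb Q}(H)$ therefore has no computable bound in terms of $H$.

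We have not found a formula for $\delta(D)$ on all nonplanar graphs. Lemma 3(ii) shows that it obeys the coding bounds of all characteristics at once. We do not know whether it is computable.

## Appendix A

**Proof of Lemma 2:**

Write $A=\mathcal A_v$ and $P=pa(v)$. Let $L_{sp}$ be the sum, over directed paths from $s$ to $p$, of the products of their coefficients. Then $Cov(e_z,p)=(\Psi L)_{zp}$. By the Cauchy–Binet formula, the determinant is

$$\sum_S\det\Psi_{A,S}\,\det L_{S,P}.$$

Give $\psi_{us}$ the multidegree $\mathbf 1_u+\mathbf 1_s$. The term for $S$ has multidegree $\mathbf 1_A+\mathbf 1_S$, so different terms cannot cancel. Let $S$ be the set of starting points of the disjoint paths in Definition 2. It suffices to show that each of its two factors takes a value $\pm1$ at some integer point.

Set the coefficients on these paths to $1$ and all others to $0$. Then $L_{S,P}$ is a permutation matrix.

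The half-treks also give a bijection $A\to S$ that sends each variable to itself or to a sibling. It decomposes into cycles inside $A\cap S$, including fixed points, and sequences $z_0,\dots,z_r$ from $A\setminus S$ to $S\setminus A$. Set $\psi_{zz}=1$ on the cycles, $\psi_{z_iz_{i+1}}=1$ on the sequences, and all other parameters of $\Psi$ to $0$. Then $\Psi_{A,S}$ is block diagonal. The cycles give an identity block. Each sequence gives a block with rows $z_0,\dots,z_{r-1}$ and columns $z_1,\dots,z_r$, which is triangular with unit diagonal. □

**Proof of Lemma 4:**

*Incidences.* We use the classical von Staudt construction. Let $a,b,c$ be independent vectors, and write $\langle\cdot\rangle$ for span. A *point* is a vector in $\langle a,b,c\rangle\setminus\langle b,c\rangle$. Consider a vector $q$ and points $U_i,V_i,P_{ij}$, for $0\le i,j\le n$, subject to

$$q\in\langle b,c\rangle,\qquad b\in\langle a,U_0\rangle,\qquad c\in\langle a,V_0\rangle \tag{5}$$

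and

$$\begin{gathered}
U_i\in\langle a,b\rangle,\quad V_i\in\langle a,c\rangle,\quad V_i\in\langle U_i,q\rangle,\quad P_{ij}\in\langle U_i,c\rangle,\quad P_{ij}\in\langle V_j,b\rangle,\\
P_{ij}\in\langle U_k,q\rangle\ \text{ for each equation }x_i+x_j=x_k,\\
P_{jk}\in\langle a,P_{0i}\rangle\ \text{ for each equation }x_ix_j=x_k.
\end{gathered}\tag{6}$$

Scale every point to have $a$-coefficient $1$. By (5) and the first two conditions of (6), we can rescale $b$ and $c$ so that $U_0=a+b$ and $V_0=a+c$. Then $q$ is a nonzero multiple of $c-b$, and the first line of (6) gives

$$U_i=a+x_ib,\qquad V_i=a+x_ic,\qquad P_{ij}=a+x_ib+x_jc \tag{7}$$

for some $x_i\in K$ with $x_0=1$. The other two lines say that the $x_i$ solve the system. Conversely, any solution satisfies (5) and (6) through (7), with $q=c-b$.

*The digraph.* Number the conditions (6) from $1$ to $m$, so that conditions with the same left side are consecutive. Use the symbols $a,b,c,q$ and $z_t,y_t,r_t$ for $1\le t\le m$. The symbol $z_t$ represents the left side of condition $t$, and the name of a point now denotes the first $z_t$ that represents it. Let $S_t$ be the pair of symbols on the right side of condition $t$.

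Each symbol receives one rule. The rules for $q,b,c$ are (5). The others are

$$z_1\in\langle a,b,c\rangle,\quad y_t\in\langle z_t,r_t\rangle,\quad r_t\in\langle y_t,S_t\rangle,\quad z_{t+1}\in\langle y_t,r_t,b,c\rangle,$$

where $z_{m+1}$ means $a$. In the last rule we omit $b,c$ when conditions $t$ and $t+1$ have the same left side.

The digraph $H$ has a separate arc for each symbol. If the rule for a symbol $\sigma$ mentions $\sigma'$, add an arc from the head of $\sigma'$ to the tail of $\sigma$. Then $c_K(H)$ is the largest rank of an assignment of vectors to symbols that obeys the rules. Put $d=m+3$.

*From a solution to a code.* Use (7) and $q=c-b$, take new independent vectors $r_t$, and put $y_t=z_t+r_t$. All rules hold, and the rank is $d$. Every coefficient needed is of the form $0$, $\pm x_i$ or $x_i-x_j$. This gives the claims about entries.

*From a code to a solution.* Suppose the rank is at least $d$. By induction, $z_t\in\langle a,b,c,r_1,\dots,r_{t-1}\rangle$. Thus $a,b,c,r_1,\dots,r_m$ span all labels, and so they are independent.

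We show by descending induction that each $z_t$ is a point. This holds for $z_{m+1}=a$. Suppose $z_{t+1}$ is a point, and write $y_t=\beta z_t+\gamma r_t$. Then $\beta\ne0$, since $z_{t+1}\notin\langle r_t,b,c\rangle$. Neither $z_t$ nor $z_{t+1}$ involves $r_t$, so $z_{t+1}\in\langle z_t,b,c\rangle$. Hence $z_t$ is a point. If $b,c$ were omitted from the rule, then $z_t$ and $z_{t+1}$ are proportional.

Finally, write $r_t=\theta y_t+s$ with $s\in\langle S_t\rangle\subseteq\langle a,b,c\rangle$. Comparing coefficients of $r_t$ gives $\theta\gamma=1$, and then $\theta\beta z_t=-s$. So $z_t\in\langle S_t\rangle$. All of (5) and (6) hold, and the system has a solution. □

The next lemma lets us add arcs to a dependence graph.

**Lemma 5** *Let $y,v$ be distinct variables without children. Suppose that $y\notin\mathcal A_v$, and that $v\in\mathcal A_y$ only if $v\Rightarrow y$. Then the model can be changed so that its dependence graph gains exactly the arc $y\Rightarrow v$, its defect does not decrease, and no old variable gains a child.*

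**Proof.** Delete $y\leftrightarrow v$ if present. No half-trek to a parent uses this edge. Add sources $r,r'$ and the edges

$$r\to v,\quad r\leftrightarrow v,\quad r\leftrightarrow y,\quad r'\to y,\quad r'\leftrightarrow v.$$

Add $y$ to $\mathcal A_v$ and $r'$ to $\mathcal A_y$. The new half-treks from old variables to parents go from $y$ or $v$ to $r$ or $r'$. So the only new arc is $y\Rightarrow v$.

Take a solution $f$ of the old equations of Lemma 1. Each $f_u$ is uncorrelated with $e_r$ and $e_{r'}$, because $y$ and $v$ have no children. Add to $f_v$ the multiple of $r$ that makes $E(y,v)$ hold. This affects no other equation, so the old solution space embeds in the new one. □

**Proof of Theorem 4:**

The upper bounds follow from Lemma 3 and Section 2.3. The Lucchesi–Younger theorem [10] implies $\nu=\tau$ for planar digraphs. It remains to prove $\nu(D)\le\delta(D)$, and we may assume $D=D^\circ$.

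Create a variable $Y_v$ for each node $v$. These variables will have no children. Fix $\nu(D)$ arc-disjoint cycles. For each cycle we add its own new variables and construct a nonzero solution of the equations of Lemma 1.

*Cycles of length two.* For a cycle on $u,v$, add a source $P$ that is a parent and a sibling of both $Y_u$ and $Y_v$. Put each of $Y_u,Y_v$ in the auxiliary set of the other. This creates the two arcs. A solution is $f_{Y_u}=\psi_{PY_u}P$, $f_{Y_v}=-\psi_{PY_v}P$.

*Longer cycles.* Add one source $Z$. For each node $v$ of the cycle, with predecessor $u$ and successor $w$, add a group of six variables $P,Q,R,S,T,T'$. We attach the subscript $v$ when needed. The directed edges are

$$P,Q\to Y_u;\qquad P,Q\to R;\qquad S\to T,T';\qquad P,S,T,T'\to Y_w.$$

The bidirected edges are

$$\begin{gathered}
P\leftrightarrow Y_v,Z,Q,T;\qquad Q\leftrightarrow Y_u,R,T';\qquad R\leftrightarrow Y_u,Y_v,Z;\\
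S\leftrightarrow Y_u,Y_w,R,T,T';\qquad T\leftrightarrow Y_w,T';\qquad T'\leftrightarrow Y_w.
\end{gathered}$$

The variable $Y_v$ gains six parents. Add to its auxiliary set the left ends of the six half-treks

$$Z\leftrightarrow P_w,\quad P_w\leftrightarrow Q_w,\quad Y_u\leftrightarrow P_u,\quad R_u\leftrightarrow S_u,\quad P_u\leftrightarrow T_u,\quad Q_u\leftrightarrow T'_u.$$

Since $u,v,w$ are distinct, these six variables are distinct and none is a sibling of $Y_v$. In the group of $v$, take $\mathcal A_T=\mathcal A_{T'}=\{Y_u\}$, using $Y_u\leftrightarrow S$. Take $\mathcal A_R=\{T,T'\}$, using $T\leftrightarrow P$ and $T'\leftrightarrow Q$.

We get the arc $Y_u\Rightarrow Y_v$, because $Y_v\leftrightarrow P_v\to Y_u$. There is no arc $R_u\Rightarrow Y_v$, because the parents of $R_u$ are sources that are not siblings of $Y_v$. The only other arcs go from $Y_u$ to $T,T'$ and from $T,T'$ to $R$. No arc leaves $R$, so these arcs lie on no cycle.

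*The solution.* In the group of $v$, put

$$\varphi=e_P-\frac{\psi_{PP}}{\psi_{PQ}}e_Q,\qquad \chi=e_P-\frac{\psi_{PP}}{\psi_{PT}}e_T-\frac{\psi_{PQ}}{\psi_{QT'}}e_{T'}.$$

Then $\varphi$ is a combination of $P,Q$, and $\chi$ is a combination of $P,S,T,T'$. Both are uncorrelated with $e_P$, and $\chi$ is also uncorrelated with $e_Q$. The possible correlations are therefore as follows.

| Combination | Variables whose errors may be correlated with it |
|---|---|
| $\varphi$ | $Y_u,\ Y_v,\ Z,\ Q,\ R,\ T,\ T'$ |
| $\chi$ | $Y_v,\ Y_w,\ Z,\ S,\ T,\ T'$ |
| $S$ | $Y_u,\ Y_w,\ R,\ S,\ T,\ T'$ |

Put $\mu_v=\psi_{PY_v}$ and $\gamma_v=\psi_{PZ}$. Both $\varphi$ and $\chi$ have covariance $\mu_v$ with $e_{Y_v}$, and covariance $\gamma_v$ with $e_Z$. Define

$$a_v=\frac{\mu_u}{\gamma_u\gamma_v},\qquad b_v=-\frac{\mu_w}{\gamma_v\gamma_w}.$$

The group of $v$ contributes $a_v\varphi$ to $f_{Y_u}$ and $b_v\chi$ to $f_{Y_w}$. Inside the group, set

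$$f_R=a_v\frac{\psi_{SR}}{\psi_{SY_u}}\,\varphi,\qquad f_X=-a_v\frac{Cov(\varphi,e_X)}{\psi_{SY_u}}\,S\quad\text{for }X\in\{T,T'\}.$$

Compare the table with the list of bidirected edges. The only equations that receive a nonzero term are of the following four kinds, where $X\in\{T,T'\}$:

$$\begin{aligned}
E(X,Y_u):&\quad a_vCov(\varphi,e_X)-a_vCov(\varphi,e_X)=0,\\
E(X,R):&\quad \frac{\psi_{SR}}{\psi_{SY_u}}\bigl(a_vCov(\varphi,e_X)-a_vCov(\varphi,e_X)\bigr)=0,\\
E(Z,Y_v):&\quad \gamma_wa_w+\gamma_ub_u=\frac{\mu_v}{\gamma_v}-\frac{\mu_v}{\gamma_v}=0,\\
E(Y_u,Y_v):&\quad \mu_va_v+\mu_ub_u=\frac{\mu_u\mu_v-\mu_u\mu_v}{\gamma_u\gamma_v}=0.
\end{aligned}$$

*Combining the cycles.* The new variables of one cycle are not adjacent to those of another, and no $Y_v$ has children. So the table remains valid in the combined model, and each perturbation is still a solution. The $\nu(D)$ solutions change disjoint sets of coefficients, so they are independent.

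Since the cycles are arc-disjoint, the auxiliary variables that they assign to a given $Y_v$ are distinct. Their union is an auxiliary set. Finally, add the remaining arcs of $D$ by Lemma 5. The resulting dependence graph has core $D$. □

**Proof of Theorem 5:**

We use the strong power of a cycle, as in [7]. Let $g\ge4$ be even. For each $x\in(\mathbb Z/g)^g$, the digraph $F$ has a path on three nodes $x^{(1)},x^{(2)},x^{(3)}$. It also has an arc from $x^{(3)}$ to $(x+\varepsilon)^{(1)}$ for each nonzero $\varepsilon\in\{0,1\}^g$.

In (4), the three values on the path of $x$ are $\sigma(x),-\sigma(x),\sigma(x)$ for some function $\sigma$. The remaining equations are

$$\sum_{\varepsilon\in\{0,1\}^g}\sigma(x-\varepsilon)=0.$$

Their matrix is the $g$-th tensor power of $I+\Pi$, where $\Pi$ is the cyclic shift of order $g$. Since $g$ is even, $I+\Pi$ has rank $g-1$. Theorem 1 gives

$$\operatorname{def}(M(F))=g^g-(g-1)^g>g^g/2.$$

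Along any cycle, some coordinate advances by a positive multiple of $g$. So each cycle uses at least $g$ of the $g^g$ arcs $(x^{(1)},x^{(2)})$, and $\nu^*\le g^{g-1}$. The lines parallel to the first axis give $g^{g-1}$ disjoint cycles. Subdivision changes neither number, so the dependence graph has $\nu=\nu^*=t$ with $t=g^{g-1}$.

Since $\ln t=(g-1)\ln g\ge g$, we have $\ln t/\ln\ln t<g$. This proves the lower bound.

Seymour [14] proved that a digraph with no fractional cycle packing of value above $t$, under unit vertex capacities, has $O(t\log t\log\log t)$ vertices meeting all cycles. Applied to the line digraph, this bounds $\tau$ in terms of $\nu^*$. Theorem 4 completes the proof. □

**Proof of Theorem 6:**

Positive one-in-three satisfiability is NP-complete [13]. Encode an instance by the equations $x_ix_i=x_i$ and, for each clause $\{i,j,k\}$, the equations $x_i+x_j=x_l$ and $x_l+x_k=x_0$, with $x_l$ new. Every rational solution has values in $\{0,1\}$. Let $H,d$ be given by Lemma 4.

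Build $F$ as in step 1 of the proof of Theorem 2. Whenever $\beta$ enters the tail of $\alpha$, add one path of length two and one of length three from $\beta^+$ to $\alpha^-$. Let $D$ be $F$ with every arc subdivided once. Assign each subdividing node to the part of the tail of its arc.

If the instance is satisfiable, there is a code $N$ with entries in $\{0,\pm1\}$ and $\dim\ker(I-N)\ge d$. With $k=1$, the digraph $F(N)$ is a subgraph of $F$. Start from $M(F(N))$, add the missing nodes of $D$ as isolated variables, and add the missing arcs by Lemma 5. This gives $\delta(D)\ge d$.

Conversely, each part of $D$ is acyclic. In any labeling of $D$, the labels inside or leaving a part therefore lie in the span of those entering it. Restricting to the arcs between parts gives a labeling of $H$ with the same rank. Hence $\delta(D)\le c_{\mathbb Q}(D)\le c_{\mathbb Q}(H)$, which is less than $d$ if the instance is unsatisfiable.

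For the second claim, apply Lemma 4 to the equation $x_1+x_1=x_0$. It is solvable over $\mathbb Q$ but not in characteristic two. By Lemma 3(ii),

$$\delta(H)\le c_{\overline{\mathbb F}_2}(H)<d\le c_{\mathbb Q}(H).\qquad\square$$
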